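# How Diverse Can Source Tasks Be? Sharp Limits of Transfer Learning for Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reusing the condition encoder of a diffusion model depend on a task diversity constant $\nu$, which multiplies the number of source samples. We determine the largest $\nu$ that $K$ source tasks can achieve over all targets in the model of Cheng et al. (2025). For a fixed data dimension $d_x$ and any representation dimension $d$, it equals, up to constants,
$$\min\Big\{\frac1d\Big(1\wedge\frac Kd\Big)^{2/d_x},\ \Big(\frac{K}{d\log d}\Big)^{4/d_x}\Big\}.$$
Thus a single scalar-valued source task can be diverse over every target, but only at a polynomial price. The same quantity is the minimax value of a source sample relative to a target sample, so no algorithm avoids this price. We also show that diversity decays exponentially once the early-stopping time exceeds an explicit threshold. For exponential-family posteriors, we obtain a dimension-free diversity constant and show that it is exact.

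## 1 Introduction

A conditional diffusion model (CDM) consists of an encoder for the condition and a score network. When target data are scarce, the encoder is commonly learned on source tasks and then frozen.

Cheng et al. (2025) analyze this procedure for tasks that share a $d$-dimensional representation. Learning an encoder class $\mathcal H$ from $m$ target samples costs about $\log\mathcal N_{\mathcal H}/m$ in score matching error. With $K$ source tasks of $n$ samples each, their Theorem 3.4 replaces this cost by
$$\widetilde{\mathcal O}\Big(\frac{\log \mathcal N_{\mathcal H}}{\nu\, nK}\Big)+\Delta .$$
The pair $(\nu,\Delta)$ measures *task diversity*: how well the source error of an encoder controls its target error.

The bound is an improvement only if $\nu nK\gg m$ and $\Delta$ is small. The one estimate in that paper (Appendix B.5) takes $\Delta$ proportional to the squared distance between the target score and an average of the source scores. This does not vanish with more data, and the authors list the verification of diversity as their first limitation.

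The theory for regression does not predict the answer. A scalar linear head sees one direction of the representation, so $d$ tasks are needed. A generative task outputs a whole density and could see every direction, but smoothness limits how strongly it responds to each. This leads to the question:

> *How diverse can $K$ conditional generation tasks be, and can a better algorithm escape the limit?*

| Tasks | $K<d$ | $K\ge d$ |
|---|---|---|
| Regression, unit-norm linear heads (known) | $0$ | $1/d$ |
| CDMs, $d_x=1$ | $\min\{K^2/d^3,\ K^4/(d\log d)^4\}$ | $1/d$ |
| CDMs, $d_x=2$ | $\min\{K/d^2,\ K^2/(d\log d)^2\}$ | $1/d$ |
| CDMs, $d_x\ge3$ | $K^{2/d_x}/d^{1+2/d_x}$ | $1/d$ |

*Table 1: Order of the best diversity constant over all targets.*

Our contributions are as follows.

- In Section 3, we prove the rates in Table 1, including their logarithmic factors. Theorem 3.2 limits every family of sources, and Theorem 3.4 constructs a family that attains the limit. Theorem 3.5 shows that polynomial diversity requires an early-stopping time $T_0\lesssim (K/d)^{2/d_x}$, up to logarithms.
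- In Section 4, we show that the limit applies to all estimators. Theorem 4.1 gives matching minimax bounds for learning the target distribution.
- In Section 5, we turn to amortized inference, where $d_x=d$ may be large. Theorem 5.2 gives an exact diversity constant with exponentially small $\Delta$. It rests on a comparison between exponential families and Gaussian channels (Proposition 5.1).

### 1.1 Related Works

**Task Diversity in Supervised Learning.** The notion comes from Tripuraneni et al. (2020), who compute it for linear heads. Lower bounds and sharp rates for shared subspaces appear in Tripuraneni et al. (2021), Niu et al. (2024) and Cai et al. (2026). Closest to our question is Xu and Tewari (2021). They show that ReLU heads can require exponentially many sources, and that one multi-output task can act as several tasks. We count how many outputs a smooth density effectively has, and what each one costs.

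**Transfer Learning for Generative Models.** Huang and Huang (2026) study frozen and adapted encoders for flow matching, assuming an inequality of the same form as Definition 2.1 below. Yu and Yu (2026) study the reuse of a latent data subspace. Yang and Madrid Padilla (2026) give upper bounds for a pooled score with group offsets. Oko et al. (2025) measure encoders by approximate sufficiency. To our knowledge, the optimal diversity of generative tasks has not been determined before.

**Sources of the Techniques.** The link between denoising error and mutual information is due to Guo et al. (2005); see Kong et al. (2023) for diffusion models. Finding two confusable parameters by comparing volume with entropy follows Mandache (2001). We also use random Fourier features (Rahimi and Recht, 2007), local moment matching (Ghosal and van der Vaart, 2007), and the Borsuk–Ulam theorem as in DeVore et al. (1989).

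Section 5 combines an interpolation in the style of Barbier and Macris (2019) with the covariance bounds used by Chewi and Pooladian (2023). Related comparisons of mutual information are those of Haussler and Opper (1997), which lose a constant factor, and Aishwarya and Li (2024), which concern two Gaussian channels.

## 2 Preliminaries and Problem Setup

**Notations.** Throughout, $d=d_y\ge2$ and $K\ge1$. The standard Gaussian density on $\mathbb R^{d_x}$ is $\varphi$, and $\|\cdot\|_\varphi$ is the $L^2(\varphi)$ norm. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and use $I$ for mutual information. The variance of a vector is the trace of its covariance. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d_x$ and the constants in Assumption 2.1. They never depend on $d$, $K$, $T_0$, $T$ or the sample sizes.

### 2.1 Conditional Diffusion Models

A task $\mathbb P$ is a law of $(X,Y)$ on $\mathbb R^{d_x}\times[0,1]^{D_y}$. The forward process is $X_t=\alpha_tX+\sigma_t\xi$, where $\alpha_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$ and $\xi$ is standard Gaussian. We fix $0<T_0\le1$ and $T\ge2$, and put $\bar T=T-T_0$.

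For an encoder $h$ and a head $f$, define
$$L^{\mathbb P}(f,h)=\frac1{\bar T}\int_{T_0}^T\mathbb E\|f(X_t,h(Y),t)-\nabla\log p_t(X_t|Y)\|^2\,dt,\qquad \mathcal L(\mathbb P,h)=\inf_fL^{\mathbb P}(f,h).$$
The infimum is over measurable heads. Remark 1 treats network classes.

### 2.2 Shared Representation and Task Diversity

In task $k$, we draw $Y\sim\mu_k$ and then $X\sim g^k(\cdot,h_*(Y))$. The target has index $0$. Each $\mu_k$ has a $\mathcal C^2$ density, and the shared map $h_*:[0,1]^{D_y}\to[0,1]^d$ is $\mathcal C^2$ and $L$-Lipschitz. We call $g^k$ the *link* of the task.

**Assumption 2.1.** Every link belongs to the class $\mathcal G$ of positive $g\in\mathcal C^2(\mathbb R^{d_x}\times[0,1]^d)$ such that:

1. each $g_w=g(\cdot,w)$ is a density with $g_w(x)\le C_1e^{-C_2\|x\|^2}$;
2. $\nabla_x\log g$ is $L$-Lipschitz in $x$ and in $w$, and $\|\nabla_x\log g(0,w)\|\le B$.

These are Assumptions 3.1–3.3 of Cheng et al. (2025), imposed at every $w$. In Sections 3 and 4 we take $C_1>(2\pi)^{-d_x/2}$, $0<C_2\le\frac12$, $L>1$ and $B>0$, so that small perturbations of $\varphi$ are allowed. In those sections all tasks have the same marginal $\mu$, so covariate shift plays no role.

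**Definition 2.1 (Task diversity).** The sources are $(\nu,\Delta)$-diverse over $\mathbb P^0$ if every measurable $h:[0,1]^{D_y}\to[0,1]^d$ satisfies
$$\mathcal L(\mathbb P^0,h)\le\frac1{\nu K}\sum_{k=1}^K\mathcal L(\mathbb P^k,h)+\Delta .$$

We write $W=h_*(Y)$ and $Z=h(Y)$, and let $g_{w,t}$ be the density of $X_t$ given $W=w$. The sources separate two representation values by
$$\rho_t(w,w')=\frac1K\sum_{k=1}^KH^2(g^k_{w,t},g^k_{w',t}).$$
By data processing, $\rho_t\le\rho_0$.

## 3 Sharp Bounds on Task Diversity

Define
$$\nu_K=\min\Big\{\frac1d\Big(1\wedge\frac Kd\Big)^{2/d_x},\ \Big(\frac{K}{d\log d}\Big)^{4/d_x}\Big\}.$$
The proofs for this section are in Appendix A.

### 3.1 Results for Arbitrary Sources: A Limit on Diversity

Every family of sources nearly confuses two distant representation values.

**Proposition 3.1 (A confusable pair).** For any $g^1,\dots,g^K\in\mathcal G$, there are $w,w'\in[\frac14,\frac34]^d$ with $\|w-w'\|\ge\frac1{100}$ and $\rho_0(w,w')\le C\nu_K$.

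An encoder that merges these values is nearly lossless for the sources, although some target distinguishes them.

**Theorem 3.2.** For any $g^1,\dots,g^K\in\mathcal G$, there is a target link $g^0\in\mathcal G$ with the following properties.

1. For some $D_y$, $\mu$ and $h_*$, $(\nu,\Delta)$-diversity with $\Delta\le c/\bar T$ forces $\nu\le C\nu_K$. A constant encoder witnesses this.
2. If $\mu$ is uniform and $h_*$ is the projection onto $d$ coordinates, then $(\nu,0)$-diversity forces $\nu\le C\nu_K$. A continuous piecewise linear encoder witnesses this.

**Where the Two Terms Come From.** Informally, a density resolved at length scale $a$ has $a^{-d_x}$ degrees of freedom. To see all $d$ directions, the sources must use a scale with $Ka^{-d_x}\gtrsim d$. A feature of width $a$ has slope at most $a$ in $w$, and the squared slope is shared among $d$ directions. This gives the first term, $a^2/d$.

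The cube also contains $e^{\Theta(d\log d)}$ well-separated points. Separating them all requires $Ka^{-d_x}\gtrsim d\log d$. A feature of width $a$ has height at most $a^2$, which gives the second term, $a^4$.

### 3.2 Results for Designed Sources: The Limit Is Attained

**Proposition 3.3 (Separating links).** There are $g^1,\dots,g^K\in\mathcal G$ such that
$$\rho_0(w,w')\ge c\,\nu_K\,(1\wedge\|w-w'\|^2)\qquad\text{for all }w,w'\in[0,1]^d .$$

**Theorem 3.4.** Suppose $T_0\le c\,(1\wedge K/(d\log d))^{2/d_x}$. For every $\mu$ and $h_*$, the links constructed for Proposition 3.3 are $(c\nu_K,0)$-diverse over every target with link in $\mathcal G$.

Theorems 3.2 and 3.4 together establish Table 1.

**Remark 1 (Network classes).** Restricting the target head can only increase the target error. So the first part of Theorem 3.2 also holds for the ReLU classes of Cheng et al. (2025), once these approximate the unconditional source scores with loss $O(\nu_K/\bar T)$.

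In the other direction, their heads are bounded by $M_f$ and are $\gamma_f$-Lipschitz in the code when $\|x\|_\infty\le R_f$. If $h_\eta$ rounds $h$ to an $\eta$-grid, every such head satisfies
$$\mathcal L(\mathbb P^k,h_\eta)\le2L^{\mathbb P^k}(f,h)+2\gamma_f^2\eta^2+CM_f^2e^{-cR_f^2}.$$
Our positive results therefore apply to their pre-trained encoder after rounding. The optimal target head is then a table of $\lceil1/\eta\rceil^d$ unconditional scores. We do not claim that it lies in the source head class.

### 3.3 Results under Early Stopping: Diversity Collapses

With few sources, most directions of the representation are visible only at fine scales, which the forward process erases.

**Theorem 3.5.** Theorem 3.2 remains true with $\nu_K$ replaced by $\exp\big(-c\sqrt{T_0}\,(d/K)^{1/d_x}\big)$.

Hence $\nu\ge d^{-O(1)}$ requires $T_0\lesssim(K/d)^{2/d_x}\log^2d$. The restriction on $T_0$ in Theorem 3.4 is necessary up to logarithmic factors.

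## 4 End-to-End Limits for Distribution Estimation

A small diversity constant might be only a weakness of one analysis. To rule this out, we tell the learner $\mu$, all the links, and a finite class $\mathcal H$ containing $h_*$. The learner receives $n$ samples from each source and $m$ from the target, and may use them in any way.

For an integer $M\ge1$, define
$$\mathcal R=\inf_{g^1,\dots,g^K\in\mathcal G}\ \sup_{g^0,\,D_y,\,\mu,\,|\mathcal H|\le2^M}\ \inf_{\widehat{\mathbb P}}\ \max_{h_*\in\mathcal H}\ \mathbb E\int H^2\big(\widehat{\mathbb P}_{x|y},\mathbb P^0_{x|y}\big)\,d\mu(y).$$
The supremum ranges over instances allowed by Section 2.2.

**Theorem 4.1.** For all $m,n,K,M\ge1$,
$$\mathcal R\asymp1\wedge\frac{M}{m+\nu_K\,nK}.$$

The proof is in Appendix B. Since $H^2\le2\,\mathrm{TV}$, the lower bound also holds in total variation.

**Comparison with Cheng et al. (2025).** Their simplified bound treats $\nu$ as a constant and has encoder term $\log\mathcal N_{\mathcal H}/(nK)$. Theorem 4.1 shows that a guarantee valid for all targets must lose the factor $1/\nu_K\ge d$. This holds even with the best sources, known links and an unfrozen encoder.

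Moreover, the risk does not depend on $n$ and $K$ only through $nK$. Spreading a fixed budget over more tasks helps polynomially until $K\asymp d$, and gives no further gain in order after that.

## 5 Application to Amortized Variational Inference

In the inference model of Cheng et al. (2025, Appendix A.1), $d_x=d$ and the posteriors have the form
$$g^k(x,w)\propto q_k(x)\,e^{\langle x,w\rangle}.\tag{5.1}$$
The second bound in their Theorem A.1 assumes diversity. We now verify it in the sense of Definition 2.1. The constants of $\mathcal G$ are arbitrary here, the marginals may differ, and no constant is hidden.

For $\beta>0$ and a standard Gaussian $\xi$, put
$$S(\beta)=\frac1{\beta+\beta^2(e^{2T_0}-1)},\qquad J(u)=I(Y;\sqrt u\,W+\xi\mid Z).$$

**Proposition 5.1 (Gaussian comparison).** Consider a link of the form (5.1), any marginal and any encoder.

1. If $-\nabla^2\log q\preceq\beta I$, then $I(Y;X_{T_0}|Z)\ge J(S(\beta))$.
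2. If $-\nabla^2\log q\succeq\beta I$, then $I(Y;X_{T_0}|Z)\le J(S(\beta))$.

**Theorem 5.2.** Let the sources have the form (5.1), with $-\nabla^2\log q_k\preceq\beta_kI$ and $\mathbb E\|X\|^2\le M_2$. Suppose $\mu_k\ge\lambda_k\mu_0$, where the $\lambda_k\in[0,1]$ are not all zero. Then $(\nu,\Delta)$-diversity holds with $\Delta=M_2/(2\nu\bar T(e^{2T}-1))$ in both of the following cases.

(a) If the target has the form (5.1) with $-\nabla^2\log q_0\succeq\beta_0I\succ0$, take
$$\nu=\frac1K\sum_{k=1}^K\lambda_k\Big(1\wedge\frac{S(\beta_k)}{S(\beta_0)}\Big).$$

(b) If the target satisfies $\mathrm{KL}(g^0_w\|g^0_{w'})\le\frac V2\|w-w'\|^2$ for all $w,w'$, take
$$\nu=\frac1{2K}\sum_{k=1}^K\lambda_k\Big(1\wedge\frac{S(\beta_k)}V\Big).$$

The constant in (a) is optimal whenever all $\beta_k\ge\beta_0$. For each $\nu'>\nu$, there are Gaussian tasks with these parameters for which $(\nu',\Delta)$-diversity forces $\liminf_{T\to\infty}\bar T\Delta>0$.

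The proofs are in Appendix C. As $T_0\to0$, the constant in (a) tends to $\frac1K\sum_k\lambda_k(1\wedge\beta_0/\beta_k)$. By Lemma A.2, every link in $\mathcal G$ satisfies (b) for some $V$. So one source that covers the target conditions is diverse over every target, however different their scores are.

## 6 Conclusion and Discussion

We determined the best diversity that $K$ conditional generation tasks can provide, and showed that it governs the value of source data for every algorithm.

Several limitations remain. The constants in Sections 3 and 4 depend on $d_x$, so those results are most informative when the output is much smaller than the representation, as with low-dimensional actions in behavior cloning. The lower bounds concern the worst target, and under the uniform marginal we treat only $\Delta=0$. Finally, Theorem 3.5 locates the early-stopping threshold up to logarithms, but we do not prove that its rate of decay is optimal.

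## A Proofs in Section 3

### A.1 Preliminaries

Let $X^{(r)}=rX+\xi_r$, where $(\xi_r)$ is an independent Brownian motion. Put $m_r(x,w)=\mathbb E[X|X^{(r)}=x,W=w]$. The I-MMSE formula (Guo et al., 2005) states that if $\mathbb E\|X\|^2<\infty$ and $(\xi_r)$ is independent of $(X,U)$, then
$$I(X;X^{(r)}|U)=\frac12\int_0^r\mathbb E\,\mathrm{Var}(X|X^{(s)},U)\,ds.$$
We also use the standard variational formula
$$I(Y;X_t|Z)=\min_{(q_z)}\mathbb E\,\mathrm{KL}(g_{W,t}\|q_Z),\tag{A.1}$$
whose minimizer is $q_Z=\mathbb E[g_{W,t}|Z]$. Below, $W'$ is a conditionally independent copy of $W$ given $Z$.

**Lemma A.1.** If $U$ is a function of $Y$ and independent noise, then
$$I(Y;X^{(r)}|U)=\frac12\int_0^r\mathbb E\,\mathrm{Var}\big(m_s(X^{(s)},W)\,\big|\,X^{(s)},U\big)\,ds.\tag{A.2}$$
Moreover,
$$\bar T\,\mathcal L(\mathbb P,h)=I(Y;X_{T_0}|Z)-I(Y;X_T|Z).\tag{A.3}$$

*Proof.* The chain rule gives $I(Y;X^{(r)}|U)=I(X;X^{(r)}|U)-I(X;X^{(r)}|Y,U)$. Apply the I-MMSE formula to both terms. The law of total variance then gives (A.2).

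Up to scaling, $X_t$ is the observation $X^{(r(t))}$ with $r(t)=1/(e^{2t}-1)$. The score equals $(\alpha_t\mathbb E[X|X_t,W]-X_t)/\sigma_t^2$, and the best head is its conditional mean given $(X_t,Z)$. The error at time $t$ is therefore $\alpha_t^2/\sigma_t^4=-r'(t)/2$ times the integrand in (A.2) with $U=Z$. Integrating over $t$ gives (A.3). ∎

**Lemma A.2.** Let $g\in\mathcal G$ and $\phi=\sqrt g$. Then $\phi$, $\nabla_x\phi$, $\nabla_x^2\phi$, $\nabla_w\phi$ and $\nabla_x\nabla_w\phi$ have norm at most $Ce^{-c\|x\|^2}$. Also,
$$\mathrm{KL}(g_w\|g_{w'})\le C(1\wedge\|w-w'\|^2),\qquad \bar T\mathcal L(\mathbb P,h)\le C\,\mathbb E(1\wedge\|W-W'\|^2).\tag{A.4}$$

*Proof.* Put $\ell=\log g$. We have $\|\nabla_x\ell\|\le B+L\|x\|$ and $\|\nabla_x^2\ell\|,\|\nabla_x\nabla_w\ell\|\le L$. So $\nabla_w\ell$ is $L$-Lipschitz in $x$. It is bounded at $x=0$ by compactness, which allows us to differentiate $\int g_w=1$. Hence $\nabla_w\ell$ has mean zero under $g_w$, and
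$$\|\nabla_w\ell(x,w)\|\le L\,\mathbb E_{g_w}\|x-X\|\le C(1+\|x\|).$$
The bounds on $\phi=e^{\ell/2}$ follow. Since $\|\nabla_wg\|\le C(1+\|x\|)e^{-C_2\|x\|^2}$, we also get
$$\mathrm{KL}(g_w\|g_{w'})\le\int(g_w-g_{w'})(\ell_w-\ell_{w'})\le C\|w-w'\|^2 .$$

A fixed ball carries half the mass of $g_w$, so $g_w\ge c$ somewhere in it. Integrating the score from that point gives $|\ell|\le C(1+\|x\|^2)$, and hence $\mathrm{KL}\le C$.

Finally, (A.3), convexity and data processing give $\bar T\mathcal L(\mathbb P,h)\le\mathbb E\,\mathrm{KL}(g_W\|g_{W'})$. ∎

Let $\mathsf P_t$ be the Ornstein–Uhlenbeck semigroup. It multiplies the Hermite component of degree $i$ by $e^{-it}$.

**Lemma A.3.** There is a constant $\kappa_0>0$ with the following property. Let $b(x,w)$ be smooth and supported in $x\in[0,4]^{d_x}$, with $\int b\,dx=0$. Suppose $b$, $\nabla_xb$, $\nabla_wb$, $\nabla_x^2b$ and $\nabla_x\nabla_wb$ have norm at most $\kappa_0$. Then $g=\varphi+b\in\mathcal G$, and $u=b/\varphi$ satisfies
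$$H^2(g_w,g_{w'})\ge\tfrac16\|u_w-u_{w'}\|_\varphi^2,\qquad \bar T\mathcal L(\mathbb P,h)\ge\tfrac1{12}\,\mathbb E\|\mathsf P_{T_0}(u_W-u_{W'})\|_\varphi^2 .$$

*Proof.* The function $u$ and its corresponding derivatives are $O(\kappa_0)$, and the score is $-x+\nabla_x\log(1+u)$. For small $\kappa_0$ this gives $g\in\mathcal G$ and $|u|\le\frac12$. The Hellinger bound follows from $(\sqrt{1+u_w}+\sqrt{1+u_{w'}})^2\le6$.

We have $g_{w,t}=\varphi\,(1+\mathsf P_tu_w)$. Put $v(t)=\frac12\mathbb E\|\mathsf P_t(u_W-u_{W'})\|_\varphi^2$. On $[\frac12,\frac32]$, the second derivative of $s\log s$ lies in $[\frac23,2]$. By (A.1) and Taylor's formula,
$$v(t)/3\le I(Y;X_t|Z)\le v(t).$$
Each $u_w$ has mean zero under $\varphi$, so $v(T)\le e^{-2}v(T_0)$. Now apply (A.3) and $\frac13-e^{-2}\ge\frac16$. ∎

From now on, fix a smooth $\psi$ supported in $(0,1)^{d_x}$ with $\int\psi=0$ and $\int\psi^2=1$.

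### A.2 Proofs of the Limit on Diversity

*Proof of Proposition 3.1.* Let $\theta$ be the isometry of Lemma A.4, and set
$$\Phi(w)=K^{-1/2}\Big(\theta_j\big(\sqrt{g^k_w}\big)\Big)_{j\ge1,\,k\le K}.$$
Then $\rho_0(w,w')=\|\Phi(w)-\Phi(w')\|^2$. Let $\mathcal E_1,\mathcal E_2$ be the ellipsoids of Lemma A.5.

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Consequently, any set of volume greater than $(20\sqrt d)^{-d}$ contains two points at distance at least $\frac1{100}$.

**Step 1: the second term of $\nu_K$.** By Lemmas A.2 and A.4, $\Phi$ maps $[\frac14,\frac34]^d$ into $C\mathcal E_2$. Apply Lemma A.5 with $A=\frac d2\log d$. One of the covering balls has a preimage of volume at least $(2\sqrt d)^{-d}$. This preimage contains a separated pair with
$$\rho_0(w,w')\lesssim(K/(d\log d))^{4/d_x}.$$

**Step 2: the first term of $\nu_K$.** Let $U$ be uniform on the cube of side $1/(2\sqrt d)$ centered at $(\frac12,\dots,\frac12)$. The Poincaré inequality on this cube gives $\mathrm{Var}f(U)\le d^{-1}\mathbb E\|\nabla f(U)\|^2$.

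Fix $x$, and apply this inequality to $w\mapsto\sqrt{g^k(x,w)}$ and to each of its first derivatives in $x$. By Lemma A.2, each variance is at most $Cd^{-1}e^{-c\|x\|^2}$. Lemma A.4, applied to $\sqrt{g^k_U}-\mathbb E\sqrt{g^k_U}$, then yields
$$\mathbb E\sum_{j,k}j^{2/d_x}\big(\Phi_{jk}(U)-\mathbb E\Phi_{jk}(U)\big)^2\le C/d .$$
By Markov's inequality, $\Phi$ maps at least half of the cube into $\mathbb E\Phi(U)+Cd^{-1/2}\mathcal E_1$.

Apply Lemma A.5 with $A=d$. One ball has a preimage of volume at least $\frac12(2e\sqrt d)^{-d}>(20\sqrt d)^{-d}$. This preimage contains a separated pair with
$$\rho_0(w,w')\lesssim d^{-1}(1\wedge K/d)^{2/d_x}.$$
Take the better of the two pairs. ∎

*Proof of Theorem 3.2.* We prove the theorem with $C\rho$ in place of $C\nu_K$, for any $w,w'\in[\frac14,\frac34]^d$ with $\|w-w'\|\ge\frac1{100}$ and any $\rho>\rho_{T_0}(w,w')$. Proposition 3.1 then gives the claim.

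**Step 1: the target.** Put $\delta=w'-w$ and $\tau(v)=\tanh\langle\delta/\|\delta\|,v-w\rangle$. For a small constant $\kappa$, let
$$g^0(x,v)=\varphi(x)+\kappa\,\tau(v)\psi(x).$$
We have $\tau(w')-\tau(w)\ge c$ and $\|\mathsf P_{T_0}(\psi/\varphi)\|_\varphi\ge\|\mathsf P_1(\psi/\varphi)\|_\varphi>0$. Lemma A.3 gives $g^0\in\mathcal G$ and
$$H^2(g^0_w,g^0_{w'})\ge c,\qquad \bar T\mathcal L(\mathbb P^0,h)\ge c\,\mathbb E\,\mathrm{Var}(\tau(W)|Z).\tag{A.5}$$
For the sources we will use
$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+q}2\Big)\le\int\frac{(p-q)^2}{2(p+q)}\le H^2(p,q).\tag{A.6}$$

**Step 2: the first claim.** We give a slightly more general construction, which Appendix B reuses. Choose smooth functions $\chi_0,\dots,\chi_M:[0,1]\to[0,1]$ with disjoint supports, with $\chi_j=1$ on an open interval $I_j$. Let $\bar y$ be the average of the coordinates of $y$, and put $A_j=\{y:\bar y\in I_j\}$. For $\sigma\in\{0,1\}^M$, set
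$$h_\sigma(y)=w+\sum_{j=1}^M\sigma_j\chi_j(\bar y)\,\delta .\tag{A.7}$$
The map $y\mapsto\bar y$ is $D_y^{-1/2}$-Lipschitz, so every $h_\sigma$ is $L$-Lipschitz when $D_y$ is large. A smooth $\mu$ can give the sets $A_j$ any prescribed probabilities.

Take $M=1$, $h_*=h_1$ and $\mu(A_0)=\mu(A_1)=\frac12$. Then $W$ is uniform on $\{w,w'\}$. For a constant encoder, (A.5) gives $\bar T\mathcal L(\mathbb P^0,h)\ge c$. By (A.1), (A.3) and (A.6), $\frac{\bar T}K\sum_k\mathcal L(\mathbb P^k,h)\le\rho$. Diversity therefore forces $c\le\rho/\nu+\bar T\Delta$, which proves the first claim.

**Step 3: the second claim.** Now $W$ is uniform on $[0,1]^d$. Let $Q$ be a small cube centered at $w$, let $Q'=Q+\delta$, and let $Q''$ be a slightly larger cube concentric with $Q'$. Choose a continuous piecewise linear $\chi$ with $\mathbf 1_{Q'}\le\chi\le\mathbf 1_{Q''}$, and encode by
$$Z=W-\chi(W)\,\delta .$$
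If the cubes are small, then $Z\in[0,1]^d$. This encoder places $Q'$ on top of $Q$.

In (A.1), take $q_z=\frac12(g^k_{z,T_0}+g^k_{z+\delta,T_0})$ for $z\in Q$, and $q_z=g^k_{z,T_0}$ otherwise. The divergence vanishes when $W\notin Q\cup Q''$. We bound it by (A.6) on $Q\cup Q'$, and by (A.4) and convexity on $Q''\setminus Q'$. This gives
$$\frac{\bar T}K\sum_k\mathcal L(\mathbb P^k,h)\le2|Q|\sup_{v\in Q}\rho_{T_0}(v,v+\delta)+C|Q''\setminus Q'|.$$
By (A.4), $\rho_{T_0}$ is continuous. The right side is thus at most $3\rho|Q|$ if we choose first $Q$ and then $Q''\setminus Q'$ small enough.

For the target, (A.5) gives
$$\bar T\mathcal L(\mathbb P^0,h)\gtrsim\int_Q(\tau(v+\delta)-\tau(v))^2\,dv\gtrsim|Q|.$$
Hence $(\nu,0)$-diversity forces $\nu\le C\rho$. ∎

### A.3 Proofs for the Construction

*Proof of Proposition 3.3.*

**Step 1: one layer of bumps.** Fix an integer $N\ge1$ and $R\ge2$ with $KN^{d_x}\ge200\,d\log R$, and put $a=1/N$. Lemma A.6 provides vectors $\zeta_{kj}$, for $k\le K$ and $j\le N^{d_x}$, and the associated function $\Psi$.

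Take two disjoint unit cubes in $\mathbb R^{d_x}$ and divide each into cubes of side $a$. Denote their lower corners by $x_j$ and $x'_j$, respectively. Define
$$b^k(x,w)=\kappa a^2\sum_j\Big[\cos\Big(\frac{\langle\zeta_{kj},w\rangle}{a\sqrt d}\Big)\psi\Big(\frac{x-x_j}a\Big)+\sin\Big(\frac{\langle\zeta_{kj},w\rangle}{a\sqrt d}\Big)\psi\Big(\frac{x-x'_j}a\Big)\Big].$$
The bumps have disjoint supports, and $\|\zeta_{kj}\|\le10\sqrt d$. Each derivative in $x$ or $w$ costs a factor $C/a$, so all the norms in Lemma A.3 are $O(\kappa)$. With $\delta=w-w'$,
$$\frac1K\sum_k\int(b^k_w-b^k_{w'})^2\,dx=4\kappa^2a^4\,\Psi\Big(\frac{\delta}{2a\sqrt d}\Big)^2.\tag{A.8}$$

**Step 2: two layers.** Let $N_1$ be the least positive integer with $KN_1^{d_x}\ge200\,d\log2$, and take $R_1=2$. Let $N_2$ be the least positive integer with $KN_2^{d_x}\ge200\,d\log(2N_2)$, and take $R_2=2N_2$. The widths $a_i=1/N_i$ satisfy
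$$a_2\le a_1,\qquad a_1\gtrsim(1\wedge K/d)^{1/d_x},\qquad a_2\gtrsim(1\wedge K/(d\log d))^{1/d_x}.$$
For the last bound, note that $N=\lceil C(1\vee d\log d/K)^{1/d_x}\rceil$ has $\log(2N)\le\log(4C)+2\log d$. It therefore satisfies the inequality defining $N_2$ when $C$ is large.

Place the two layers on four disjoint unit cubes in $[0,4]^{d_x}$. Let $g^k=\varphi\,(1+u^k)$ be $\varphi$ plus both layers. For small $\kappa$, Lemma A.3 gives $g^k\in\mathcal G$.

**Step 3: separation.** If $\|\delta\|\le2a_1\sqrt d$, Lemma A.6 shows that (A.8) for the first layer is $\gtrsim a_1^2\|\delta\|^2/d$. Otherwise $2a_2\sqrt d\le\|\delta\|\le\sqrt d$. The argument of $\Psi$ for the second layer then has norm in $[1,R_2]$, so (A.8) for that layer is $\gtrsim a_2^4$. In both cases,
$$\frac1K\sum_k\|u^k_w-u^k_{w'}\|_\varphi^2\gtrsim\nu_K(1\wedge\|\delta\|^2).\tag{A.9}$$
The Hellinger bound in Lemma A.3 finishes the proof. ∎

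*Proof of Theorem 3.4.* Put $f=u^k_w-u^k_{w'}$. The function $\varphi f$ is a linear combination of disjoint bumps of width at least $a_2$, all in a fixed compact set. Hence $\|\nabla f\|_\varphi\le Ca_2^{-1}\|f\|_\varphi$. Since $e^{-2it}\ge1-2it$, the Hermite expansion and the assumption on $T_0$ give
$$\|\mathsf P_{T_0}f\|_\varphi^2\ge\|f\|_\varphi^2-2T_0\|\nabla f\|_\varphi^2\ge\tfrac12\|f\|_\varphi^2 .$$
The pair $(W,W')$ has the same law in all tasks. Lemma A.3, (A.9) and (A.4) now yield
$$\frac{\bar T}K\sum_k\mathcal L(\mathbb P^k,h)\gtrsim\nu_K\,\mathbb E(1\wedge\|W-W'\|^2)\gtrsim\nu_K\,\bar T\mathcal L(\mathbb P^0,h).\qquad∎$$

### A.4 Proof for Early Stopping

*Proof of Theorem 3.5.* Put
$$N_0=\big\lceil\sqrt{4e\,d_x/T_0}\,\big\rceil,\qquad N=\big\lfloor((d-1)/K)^{1/d_x}/N_0\big\rfloor .$$
Then $N\ge c\sqrt{T_0}(d/K)^{1/d_x}-1$. By the proof of Theorem 3.2, it suffices to find a separated pair with $\rho_{T_0}(w,w')\le Ce^{-cN}$. Since $\rho_{T_0}\le2$, we may assume $N\ge1$.

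**Step 1: matching local moments.** Divide $[-\sqrt N,\sqrt N]^{d_x}$ into $N_0^{d_x}$ equal cells. For each source and each cell, record the moments of $g^k_w$ over the cell of total degree less than $N$. This gives at most $K(N_0N)^{d_x}\le d-1$ continuous functions of $w$.

By the Borsuk–Ulam theorem, a continuous map from $\mathbb S^{d-1}$ to $\mathbb R^{d-1}$ takes equal values at some antipodal pair. Apply this on the sphere of radius $\frac14$ about the center of the cube. We obtain $w,w'$ at distance $\frac12$ for which all recorded moments agree.

**Step 2: adding noise.** The variable $X_{T_0}/\alpha_{T_0}$ is $X$ plus Gaussian noise of variance at least $T_0$. By data processing, we may take the variance to be $T_0$.

Let $\eta$ be the restriction of $g^k_w-g^k_{w'}$ to one cell, centered at the origin and rescaled by $T_0^{-1/2}$. It is supported in $\{\|z\|^2\le N/(4e)\}$, and its moments of degree less than $N$ vanish.

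The degree-$i$ Hermite component of $\varphi(\cdot-z)/\varphi$ is a polynomial of degree $i$ in $z$. Its squared norm is $\|z\|^{2i}/i!$, which is at most $4^{-i}$ for $i\ge N$. Therefore
$$\|\eta*\varphi\|_{L^1}\le\|(\eta*\varphi)/\varphi\|_\varphi\le2^{1-N}|\eta|(\mathbb R^{d_x}).$$
Sum over the cells and add the mass outside them, which is at most $Ce^{-cN}$. Since $H^2$ is at most the $L^1$ distance, $\rho_{T_0}(w,w')\le Ce^{-cN}$. ∎

### A.5 Auxiliary Lemmas

**Lemma A.4.** There is a linear isometry $\theta:L^2(\mathbb R^{d_x})\to\ell^2$ such that, for $s\in\{1,2\}$ and $f\in\mathcal C^s$,
$$\sum_{j\ge1}j^{2s/d_x}\theta_j(f)^2\le C\sum_{i=0}^s\int(1+\|x\|)^8\|\nabla^if\|^2\,dx .$$

*Proof.* Choose a smooth $\chi$ supported in $(-1,1)^{d_x}$ with $\sum_{z\in\mathbb Z^{d_x}}\chi(x-z)^2=1$. Let $\theta_{z,l}(f)$, for $l\in\mathbb Z^{d_x}$, be the real orthonormal Fourier coefficients of $\chi(\cdot-z)f$ on $z+(-1,1)^{d_x}$. Parseval's identity shows that $\theta$ is an isometry. Applied to derivatives, it also bounds $\sum\omega_{z,l}^{2s}\theta_{z,l}^2$ by the right side above, where $\omega_{z,l}=(1+\|z\|)^2(1+\|l\|)$.

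The number of weights not exceeding $u$ is at most $\sum_z(2u)^{d_x}(1+\|z\|)^{-2d_x}\le Cu^{d_x}$. Listing the weights in increasing order gives $\omega_j\ge cj^{1/d_x}$. ∎

**Lemma A.5.** For $s\in\{1,2\}$, let $\mathcal E_s=\{(\theta_{jk})_{j\ge1,k\le K}:\sum j^{2s/d_x}\theta_{jk}^2\le1\}$. For each $A>0$, this set is covered by at most $e^A$ balls of radius $C(1\wedge K/A)^{s/d_x}$.

*Proof.* If $A<4K$, use the unit ball. Otherwise put $N=\lfloor A/(4K)\rfloor$ and $\varepsilon=N^{-s/d_x}$. The coordinates with $j>N$ have total norm at most $\varepsilon$.

The remaining coordinates form an ellipsoid in $\mathbb R^{KN}$ that contains the ball of radius $\varepsilon$. By comparing volumes, it has an $\varepsilon$-net of size at most
$$3^{KN}(N^N/N!)^{Ks/d_x}\le(3e^2)^{KN}\le e^A.$$
The balls of radius $2\varepsilon$ about this net cover $\mathcal E_s$. ∎

**Lemma A.6.** Let $R\ge2$, and let $N\ge200\,d\log R$ be an integer. There are $\zeta_1,\dots,\zeta_N\in\mathbb R^d$ of norm at most $10\sqrt d$ such that
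$$\Psi(v):=\Big(\frac1N\sum_j\sin^2\langle\zeta_j,v\rangle\Big)^{1/2}\ge\frac{1\wedge\|v\|}8\qquad\text{whenever }\|v\|\le R .$$

*Proof.* Draw independent standard Gaussian vectors. Replace by zero each one of norm above $10\sqrt d$, an event of probability at most $0.01$.

With probability at least $1-e^{-N/2}$, the Gaussian matrix has operator norm at most $3\sqrt N$. Setting rows to zero does not increase this norm, so $\Psi$ is then $3$-Lipschitz.

For $\|v\|\ge1$, we have $\mathbb E\Psi(v)^2\ge\frac12(1-e^{-2})-0.01\ge0.42$. Hoeffding's inequality gives $\Psi(v)\ge\frac12$ with probability at least $1-e^{-N/20}$.

The shell $\{1\le\|v\|\le R\}$ has a $\frac1{12}$-net of size at most $(25R)^d$, and $(25R)^de^{-N/20}+e^{-N/2}<1$. So some draw has $\Psi\ge\frac14$ on the whole shell.

For $0<\|v\|<1$, put $i=\lceil1/\|v\|\rceil$, so that $1\le\|iv\|\le2$. Since $|\sin(is)|\le i|\sin s|$, we get $\Psi(v)\ge\Psi(iv)/i\ge\|v\|/8$. ∎

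## B Proofs in Section 4

*Proof of Theorem 4.1.*

**Step 1: lower bound.** Given the sources, take $w,w'$ from Proposition 3.1, the target $g^0$ from (A.5), and the class $\mathcal H=\{h_\sigma\}$ from (A.7). Let $\mu(A_j)=\varepsilon/M$ for $j\ge1$ and $\mu(A_0)=1-\varepsilon$, where
$$\varepsilon=c'\Big(1\wedge\frac M{m+\nu_KnK}\Big).$$
Suppose $\sigma$ and $\sigma'$ differ in one coordinate. The squared Hellinger distance between the laws of the full data is at most $\frac\varepsilon M(2m+C\nu_KnK)$. For a small constant $c'$ this is at most $\frac14$, so the total variation distance is at most $\frac12$.

For any estimate and any $j\ge1$, the triangle inequality and (A.5) give
$$\int_{A_j}\big[H^2(\widehat{\mathbb P}_{x|y},g^0_w)+H^2(\widehat{\mathbb P}_{x|y},g^0_{w'})\big]\,d\mu\ge\frac{c\,\varepsilon}{2M}.$$
As in Assouad's lemma, average the risk over $\sigma$ and pair the hypotheses that differ in coordinate $j$. Each set $A_j$ contributes at least $c\varepsilon/(8M)$. Summing over $j$ gives $\mathcal R\gtrsim\varepsilon$.

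**Step 2: upper bound.** Use the sources of Proposition 3.3. Let $\Lambda(h)$ be the likelihood ratio of $h$ against $h_*$ on all the data, and let $\widehat h$ maximize it over $\mathcal H$. Put $D(h)=-\log\mathbb E\sqrt{\Lambda(h)}$. Since $\Lambda(\widehat h)\ge1$,
$$\mathbb E\,e^{D(\widehat h)}\le\sum_{h\in\mathcal H}e^{D(h)}\,\mathbb E\sqrt{\Lambda(h)}=|\mathcal H|.$$
By Jensen's inequality, $\mathbb ED(\widehat h)\le M\log2$.

By independence, Proposition 3.3, (A.4) and $H^2\le\mathrm{KL}$,
$$\begin{aligned}2D(h)&\ge\int\big[mH^2(g^0_{h(y)},g^0_{h_*(y)})+nK\rho_0(h(y),h_*(y))\big]\,d\mu\\&\gtrsim(m+\nu_KnK)\int H^2(g^0_{h(y)},g^0_{h_*(y)})\,d\mu .\end{aligned}$$
So the estimate $g^0_{\widehat h(y)}$ has risk $\lesssim M/(m+\nu_KnK)$. Its risk is also at most $2$. ∎

## C Proofs in Section 5

### C.1 Proof of Proposition 5.1

We gradually replace the observation of $X$ by a Gaussian observation of $W$. Let $G^{(u)}=uW+\xi'_u$, with another independent Brownian motion, and put
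$$F(r,u)=I(Y;X^{(r)},G^{(u)}|Z),\qquad \mathsf M(r,u)=\mathbb E\,\mathrm{Var}(W|X^{(r)},G^{(u)},Z).$$
The function $\mathsf M$ is nonincreasing in each argument.

**Step 1: increments in $u$.** The I-MMSE formula gives
$$F(r,u+\delta)-F(r,u)=\frac12\int_u^{u+\delta}\mathsf M(r,v)\,dv.\tag{C.1}$$
Let $D$ be the diameter of the support of $W$. The difference $\mathsf M(r,u)-\mathsf M(r,u+\delta)$ is the mean squared change in the posterior mean of $W$. That change is at most $D$ times the total variation distance between the two posteriors. Pinsker's inequality and (C.1) give
$$0\le\mathsf M(r,u)-\mathsf M(r,u+\delta)\le\tfrac14D^2\delta\,\mathsf M(r,u)\le D^4\delta .\tag{C.2}$$

**Step 2: increments in $r$.** Given $X^{(s)}=x$ and $W=w$, the density of $X$ at $x_0$ is proportional to $q(x_0)\exp(\langle x_0,w+x\rangle-s\|x_0\|^2/2)$. Its covariance matrix is $\nabla_wm_s(x,w)$.

A density $e^{-U}$ with Lipschitz $\nabla U$ has covariance $\succeq\gamma^{-1}I$ if $\nabla^2U\preceq\gamma I$ (Cramér–Rao). It has covariance $\preceq\gamma^{-1}I$ if $\nabla^2U\succeq\gamma I$ (Brascamp–Lieb). In the first case of the proposition, integrating along a segment therefore gives
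$$\|m_s(x,w)-m_s(x,w')\|\ge\|w-w'\|/(\beta+s).$$
In the second case the reverse inequality holds.

For $r<r'$, put $\delta=\int_r^{r'}(\beta+s)^{-2}ds$. Apply (A.2) with $U=(G^{(u)},Z)$, writing each variance through two independent copies. For every $u$, this gives
$$F(r',u)-F(r,u)\ \begin{cases}\ge\frac\delta2\,\mathsf M(r',u)&\text{in the first case,}\\[2pt] \le\frac\delta2\,\mathsf M(r,u)&\text{in the second case.}\end{cases}\tag{C.3}$$

**Step 3: exchanging the observations.** In the first case, compare through the point $(r',u+\delta)$. By (C.1)–(C.3),
$$F(r',u)-F(r,u+\delta)\ge\tfrac\delta2\big[\mathsf M(r',u+\delta)-\mathsf M(r',u)\big]\ge-D^4\delta^2 .$$
In the second case, compare through $(r,u)$:
$$F(r',u)-F(r,u+\delta)\le\tfrac\delta2\big[\mathsf M(r,u)-\mathsf M(r,u+\delta)\big]\le D^4\delta^2 .$$

Since $\int_0^{r(T_0)}(\beta+s)^{-2}ds=S(\beta)$, we can choose $0=r_0<\dots<r_N=r(T_0)$ so that every step has $\delta=S(\beta)/N$. Sum the inequalities along the points $(r_i,(N-i)\delta)$. The endpoint values are $F(r(T_0),0)=I(Y;X_{T_0}|Z)$ and $F(0,S(\beta))=J(S(\beta))$. The total error is at most $D^4S(\beta)^2/N$, which vanishes as $N\to\infty$. ∎

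### C.2 Proof of Theorem 5.2

Let $J$ be computed under $\mu_0$. By (C.1), $J$ is concave and nondecreasing with $J(0)=0$. Hence
$$J(u)\ge(1\wedge u/u')\,J(u').\tag{C.4}$$

**Step 1: the sources.** By the variational formula (A.1), the analogue of $J$ under $\mu_k$ is at least $\lambda_kJ$. By (A.2), $I(Y;X_T|Z)\le r(T)M_2/2$. Proposition 5.1 and (A.3) therefore give
$$\bar T\mathcal L(\mathbb P^k,h)\ge\lambda_kJ(S(\beta_k))-\frac{M_2}{2(e^{2T}-1)} .\tag{C.5}$$

**Step 2: the target.** In case (a), Proposition 5.1 and (A.3) give $\bar T\mathcal L(\mathbb P^0,h)\le J(S(\beta_0))$.

In case (b), put $G=G^{(V)}$ and $\widehat W=\mathbb E[W|G,Z]\in[0,1]^d$. By data processing, the chain rule and (A.1),
$$\begin{aligned}\bar T\mathcal L(\mathbb P^0,h)&\le I(Y;G|Z)+I(Y;X|G,Z)\\&\le J(V)+\mathbb E\,\mathrm{KL}(g^0_W\|g^0_{\widehat W})\le J(V)+\tfrac V2\mathsf M(0,V)\le2J(V).\end{aligned}$$
The last step uses (C.1). In both cases, averaging (C.5) over $k$ and applying (C.4) gives the stated $(\nu,\Delta)$.

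**Step 3: optimality.** Take $q_k(x)=e^{-\beta_k\|x\|^2/2}$ for $0\le k\le K$, so that Proposition 5.1 holds with equality. Let $h_*$ be a coordinate projection. Choose $\mu_0$ so that $W$ lies in a ball of small diameter $D$. Put $\mu_k=\lambda_k\mu_0+(1-\lambda_k)\mu'$, where $W$ avoids this ball under $\mu'$.

Let the encoder send the ball to its center and leave all other values of $W$ unchanged. Then $I(Y;X_{T_0}|Z)=\lambda_kJ(S(\beta_k))$ for source $k$. By (C.1) and (C.2), with the variance taken under $\mu_0$,
$$\Big(1-\frac{D^2u}4\Big)\frac u2\,\mathrm{Var}(W)\le J(u)\le\frac u2\,\mathrm{Var}(W).$$
Since $\beta_k\ge\beta_0$, we have $\nu=\frac1K\sum_k\lambda_kS(\beta_k)/S(\beta_0)$. The information at time $T$ tends to zero, so (A.3) shows that $(\nu',\Delta)$-diversity forces
$$\liminf_{T\to\infty}\bar T\Delta\ge\frac{S(\beta_0)\,\mathrm{Var}(W)}2\Big(1-\frac{D^2S(\beta_0)}4-\frac\nu{\nu'}\Big).$$
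The right side is positive when $D$ is small. ∎
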